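# MAX-FLOW RIGIDITY OF SIMPLE ANISOTROPIC NETWORKS IN DIMENSION THREE AND HIGHER

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A max-flow min-cut theorem tells how much a network can carry when its capacities are known. In this paper we ask, conversely, whether the capacities of a continuous anisotropic network can be recovered from its max-flow values.

Let us first look at a finite graph with a set of terminals. For each subset of the terminals one can measure the maximal flow between it and the remaining terminals. These numbers do not determine the graph. For example, a star with three arcs of capacity 2 gives the same values as a triangle with arcs of capacity 1.

Now we turn to the continuous networks of Iri [16], Taguchi and Iri [26] and Strang [23], in the formulation of Nozawa [20]. A network $\Gamma$ on a domain $\Omega\subset R^n$ assigns a compact convex set $\Gamma(x)$ to each point $x$. A flow is a vector field $\sigma$ with $\operatorname{div}\sigma=0$ and $\sigma(x)\in\Gamma(x)$. The max-flow value of $E\subset\partial\Omega$ is

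$$M_\Gamma(E)=\sup\Big\{\int_E\sigma\cdot\nu\,dH_{n-1};\ \sigma\text{ is a flow}\Big\},$$

where $\nu$ is the outer unit normal. These values are unchanged if we add a circulation or change the variables inside $\Omega$. Accordingly we call $\Gamma_1$ and $\Gamma_2$ *equivalent* if

$$\Gamma_2(\Phi(x))=\frac{D\Phi(x)}{\det D\Phi(x)}\big(\Gamma_1(x)+b(x)\big),\tag{1.1}$$

where $\Phi$ is a diffeomorphism of $\bar\Omega$ fixing $\partial\Omega$ pointwise, and $b$ is a smooth vector field with $\operatorname{div}b=0$ and $b\cdot\nu=0$. Our question is whether networks with the same max-flow values are equivalent.

In the plane min-cuts are geodesics of a Finsler metric, and the answer is negative even near a constant network. This goes back to Arcostanzo [4]; see Remark 3.7.

For $n\ge3$ the question has been studied when each $\Gamma(x)$ is a centered ellipsoid, so that the cut capacity is a Riemannian area. Alexakis, Balehowsky and Nachman [2] proved uniqueness for three-dimensional balls which are nearly Euclidean or thin, and sketched a proof for balls with minimal foliations from all directions. Cârstea, Lassas, Liimatainen and Tzou [10] treated three-manifolds foliated by minimal surfaces, in an exterior formulation. Conformal factors are recovered in [3] and [9]. In all these works the unknown consists of finitely many functions of $x$. A general network has a whole unknown convex body at each point, that is, a function of $2n-1$ variables.

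Our aim is to determine this function. We assume that $\Omega$ is smooth and uniformly convex. We also assume that $\Gamma$ is *elliptic*: the sets $\Gamma(x)$ are smooth and uniformly convex, contain $0$ in their interiors and depend smoothly on $x$. No symmetry, analyticity or smallness is required, and $\Gamma$ is not assumed to be known on $\partial\Omega$. By analogy with Michel's boundary rigidity problem [18], we call $\Gamma$ *simple* if, for each direction, the min-cuts spanning the parallel hyperplane sections of $\partial\Omega$ are discs which foliate $\Omega$ smoothly and depend smoothly on the direction. The precise definition is given in §2. All networks near a constant one are simple.

Our principal result is proved in §3: *for $n=3$, two simple networks have the same max-flow values if and only if they are equivalent.* As in [2], the data give a Dirichlet-to-Neumann map on each min-cut, and the solution of Calderón's problem identifies corresponding min-cuts of the two networks. But a point lies on a two-parameter family of these cuts, so it receives a two-parameter family of images. The main task is to show that the images coincide. We prove that their variation is described by a quadratic differential on the sphere of directions, and that this differential vanishes by Hopf's index argument [15], in the spirit of [12].

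In §4 we show that, for $n=3$ and a mean convex boundary, simplicity can be read from the max-flow values. Hence a simple network in $R^3$ is determined among all elliptic networks with mean convex boundary. Simplicity cannot just be omitted (Remark 4.7).

In §5 we prove the rigidity of simple networks for $n\ge4$. That section, and only that section, relies on the uniqueness theorem for the smooth anisotropic Calderón problem in the recent preprint [21].

## 2. Simple networks and their potentials

Throughout this paper $\Omega$ is a bounded convex domain in $R^n$ whose boundary is smooth and has positive principal curvatures. Smooth means $C^\infty$ up to the boundary, and $n\ge3$ except in Remark 3.7. By $H_k$ we denote the Hausdorff measure of dimension $k$.

For each $x\in\bar\Omega$ let $\Gamma(x)$ be a compact convex set with $0$ in its interior, and set $\beta(v,x)=\max_{w\in\Gamma(x)}v\cdot w$. We call $\Gamma$ *elliptic* if $\beta$ is smooth for $v\neq0$ and the Hessian $\beta_{vv}(v,x)$ is positive definite on $v^\perp$. All networks below are elliptic. Then $\beta_v(v,x)$ is the only point of $\Gamma(x)$ where the maximum is attained, it determines the direction of $v$, and $\beta_{vv}(v,x)v=0$.

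Flows are bounded measurable fields, whose divergence and normal trace are understood weakly as in [20]. For $u\in BV(\Omega)$ we set

$$\psi(u)=\int_\Omega\beta(\nabla u/|\nabla u|,x)\,d|\nabla u|.$$

A *cut* for a Borel set $E\subset\partial\Omega$ is a set $S\subset\Omega$ such that $\chi_S\in BV(\Omega)$ has trace $\chi_E$. Its capacity is $\psi(S)=\psi(\chi_S)$. The following is contained in [20; Theorem 5.6, Remark 5.7 and Proposition 2.4].

**Theorem 2.1.** *$M_\Gamma(E)$ is the infimum of the capacities of the cuts for $E$. Furthermore $\psi(u)=\int_{-\infty}^\infty\psi(\{u>t\})\,dt$ for $u\in BV(\Omega)$.*

If (1.1) holds, then $\sigma\mapsto\big(D\Phi(\sigma+b)/\det D\Phi\big)\circ\Phi^{-1}$ is a bijection between the flows of $\Gamma_1$ and $\Gamma_2$ which preserves normal traces. Thus equivalent networks have the same max-flow values. When two networks are considered, we mark the objects belonging to $\Gamma_i$ by the subscript $i$.

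For $\omega\in S^{n-1}$, the two points of $\bar\Omega$ where $x\cdot\omega$ is extremal are called the *poles* of $\omega$. Let $\Omega_\omega$ be $\bar\Omega$ without these poles, and let $I(\omega)=\{x\cdot\omega;\ x\in\Omega\}$. For $t\in I(\omega)$ we set

$$D(\omega,t)=\{x\in\bar\Omega;\ x\cdot\omega=t\},\qquad C(\omega,t)=D(\omega,t)\cap\partial\Omega,$$
$$E(\omega,t)=\{y\in\partial\Omega;\ y\cdot\omega>t\}.$$

A function $u\in C(\bar\Omega)$ which is smooth on $\Omega_\omega$ is called a *potential* with axis $\omega$ if the following conditions hold:

(2.1) $g=u|_{\partial\Omega}$ equals $y\cdot\omega$ near the poles and has no other critical point.

(2.2) $\nabla u\ne0$ and $\operatorname{div}\beta_v(\nabla u,x)=0$ on $\Omega_\omega$.

The equation in (2.2) says that the level sets of $u$ are stationary for the capacity. A potential has no interior extremum, so $u:\Omega_\omega\to I(\omega)$ is a proper submersion, and so is its restriction to the boundary. The flow of a vector field $V$ tangent to $\partial\Omega$ with $V\cdot\nabla u=1$ therefore identifies $\Omega_\omega$ with a product $\Sigma\times I(\omega)$, where $u$ is the second coordinate. In particular the *leaves* $\Sigma(t)=\{u=t\}$ are compact, connected and transversal to $\partial\Omega$.

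The field $\sigma=\beta_v(\nabla u,x)$ is a flow, and its flux through $\Sigma(t)$ is $\psi(\{u>t\})$. Hence $\{u>t\}$ is a min-cut for $\{g>t\}$. If a superlevel set of another potential has the same trace, then it is also a min-cut and is saturated by $\sigma$. Its normal is then parallel to $\nabla u$, so its boundary is $\Sigma(t)$. Thus *a leaf is determined by the corresponding subset of $\partial\Omega$.*

We call $\Gamma$ *simple* if there is a continuous function $u$ on $\bar\Omega\times S^{n-1}$, smooth on $N=\{(x,\omega);\ x\in\Omega_\omega\}$, with the following properties:

(2.3) $u(\cdot,\omega)$ is a potential with boundary values $y\cdot\omega$.

(2.4) Each leaf $\Sigma(\omega,t)=\{u(\cdot,\omega)=t\}$ is diffeomorphic to $D(\omega,t)$ by a map fixing $C(\omega,t)$ pointwise.

For $n=3$ condition (2.4) is automatic, because the product structure shows that the leaves are contractible. We extend $u$ to be positively homogeneous of degree one in $\omega$.

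With a potential we associate the symmetric matrix $A=\beta_{vv}(\nabla u,x)$. Its kernel is spanned by $\nabla u$. Hence

$$\mathcal E_t(w)=\int_{\Sigma(t)}A\nabla w\cdot\nabla w\,\frac{dH_{n-1}}{|\nabla u|}$$

depends only on $w|_{\Sigma(t)}$ and is the energy of an elliptic operator on the leaf. We call the solutions of the corresponding equation *harmonic*. By the coarea formula, $\operatorname{div}(A\nabla w)=0$ if and only if $w$ is harmonic on each leaf. For a diffeomorphism $F$ we write

$$F_*A=\big(DF\,A\,DF^T/|\det DF|\big)\circ F^{-1}.$$

**Lemma 2.2.** *Let $u$ be a potential with boundary values $g$, and let $h=(h^1,\dots,h^k)$ be smooth functions on $\partial\Omega$ vanishing near the poles. For small $\lambda\in R^k$ there are potentials $u^\lambda$ with boundary values $g+\lambda\cdot h$, smooth in $(x,\lambda)$ for $x\in\Omega_\omega$, such that $u^0=u$.*

Proof. We use the coordinates $(y,s)\in\Sigma\times I(\omega)$. The capacity of $\{s>f(y)\}$ has the form $\int_\Sigma L(y,f,df)$, where the Hessian of $L$ in its last variable is positive definite. Every constant $f=t$ solves the Euler equation. Thus the linearized operator at $f=t$ annihilates constants, and its Dirichlet problem is uniquely solvable by the maximum principle.

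The set $\{g+\lambda\cdot h=t\}$ is the graph over $\partial\Sigma$ of a function which is smooth in $(y,t,\lambda)$ and equals $t$ when $t$ is outside a fixed compact interval. The implicit function theorem in $C^{2,\alpha}$ and elliptic regularity give solutions $f_{t,\lambda}$ with these boundary values, smooth in all variables. They equal $t$ when $\lambda=0$ and when $t$ is outside that interval. Hence $\partial_tf_{t,\lambda}>0$ for small $\lambda$, and we may define $u^\lambda(y,f_{t,\lambda}(y))=t$. ∎

**Lemma 2.3.** *Assume $M_1=M_2$. If $u_1,u_2$ are potentials of $\Gamma_1,\Gamma_2$ with the same boundary values, then $\sigma_1\cdot\nu=\sigma_2\cdot\nu$ away from the poles.*

Proof. Let $v$ be smooth on $\bar\Omega$. Since the total flux of $\sigma_2$ vanishes, Theorem 2.1 gives

$$\int_{\partial\Omega}v\,\sigma_2\cdot\nu=\int dt\int_{\partial\Omega\cap\{v>t\}}\sigma_2\cdot\nu\le\int M_1(\partial\Omega\cap\{v>t\})\,dt\le\psi_1(v).$$

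Let $\varphi$ be smooth, nondecreasing and constant near both ends of $I(\omega)$. Then $v_i=\varphi(u_i)$ is smooth on $\bar\Omega$, and

$$\psi_2(v_2)=\int_\Omega\sigma_2\cdot\nabla v_2\,dx=\int_{\partial\Omega}v_1\,\sigma_2\cdot\nu\le\psi_1(v_1).$$

By symmetry equality holds. Hence $v_1$ minimizes $\psi_1(v)-\int_{\partial\Omega}v\,\sigma_2\cdot\nu$. Varying $v_1$ by a smooth function $\eta$ supported in $\{\varphi'(u_1)>0\}$, we obtain

$$\int_{\partial\Omega}\eta\,\sigma_2\cdot\nu=\int_\Omega\sigma_1\cdot\nabla\eta\,dx=\int_{\partial\Omega}\eta\,\sigma_1\cdot\nu .$$

Since $\varphi$ and $\eta$ are arbitrary, the lemma follows. ∎

The next proposition is the anisotropic counterpart of the second variation argument in [2].

**Proposition 2.4.** *Under the assumptions of Lemma 2.3, the harmonic extensions to $\Sigma_1(t)$ and $\Sigma_2(t)$ of any smooth function on their common boundary have the same energy.*

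Proof. Extend the function to a smooth $h$ on $\partial\Omega$ which vanishes near the poles. Apply Lemma 2.2 to both networks and set $w_i=\partial_\lambda u_i^\lambda|_{\lambda=0}$. Differentiating (2.2) and the identity in Lemma 2.3, we obtain $\operatorname{div}(A_i\nabla w_i)=0$ and $A_1\nabla w_1\cdot\nu=A_2\nabla w_2\cdot\nu$. Also $w_i=h$ on $\partial\Omega$. Since $A_i\nabla u_i=0$, for $\chi\in C_0^\infty(I(\omega))$ we have

$$\int\chi(t)\,\mathcal E_{i,t}(w_i)\,dt=\int_\Omega A_i\nabla w_i\cdot\nabla\big(\chi(u_i)w_i\big)\,dx=\int_{\partial\Omega}\chi(g)\,h\,A_i\nabla w_i\cdot\nu .$$

The right hand side does not depend on $i$. ∎

**Lemma 2.5.** *If $\Gamma$ is simple and $x\in\Omega$, then $G_x(\omega)=\nabla u(x,\omega)/|\nabla u(x,\omega)|$ maps $S^{n-1}$ onto itself.*

Proof. The closed connected manifold $V=\{(y,\omega)\in\partial\Omega\times S^{n-1};\ \nu(y)\cdot\omega=0\}$ is fibered over $S^{n-1}$ by $\pi(y,\omega)=\omega$. On $V$ we have $\nabla u(y,\omega)\cdot\omega=1$, so $(y,\omega)\mapsto G_y(\omega)$ is homotopic to $\pi$. Moving $y$ to $x$ along a segment, we see that it is also homotopic to $G_x\circ\pi$.

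If $G_x$ were not onto, $\pi$ would be homotopic to a constant. Lifting this homotopy, we could deform the identity of $V$ into one fiber. This is impossible, since the identity has degree one modulo 2. ∎

**Proposition 2.6.** *Let $\Gamma_1,\Gamma_2$ be simple and $M_1=M_2$. Suppose that a diffeomorphism $\Phi$ of $\bar\Omega$ fixes $\partial\Omega$ pointwise and satisfies*

$$u_2(\Phi(x),\omega)=u_1(x,\omega),\qquad\Phi_*A_1(\cdot,\omega)=A_2(\cdot,\omega)\tag{2.5}$$

*for all $\omega$. Then $\Gamma_1$ and $\Gamma_2$ are equivalent.*

Proof. Replacing $\Gamma_2$ by its pullback, whose support function is $\det D\Phi\cdot\beta_2(D\Phi^{-T}v,\Phi(x))$, we may assume that $\Phi$ is the identity. By (2.5), Lemma 2.5 and homogeneity, $\beta_1$ and $\beta_2$ have the same Hessian at all $v\neq0$. Therefore $\beta_2(v,x)-\beta_1(v,x)=b(x)\cdot v$ with a smooth field $b$, that is, $\Gamma_2=\Gamma_1+b$. For each $\omega$ we have $b=\sigma_2(\cdot,\omega)-\sigma_1(\cdot,\omega)$. Thus $\operatorname{div}b=0$, and $b\cdot\nu=0$ by Lemma 2.3. ∎

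## 3. The first rigidity theorem

In this section $n=3$. We need two results on planar equations. Let $D$ be a smooth closed disc in $R^2$. By a *conductivity* we mean a smooth, symmetric, positive definite matrix field $a$ on $D$. Solutions of $\operatorname{div}(a\nabla w)=0$ are called $a$-harmonic.

**Theorem 3.1.** (1) *If a pair of $a$-harmonic functions maps $\partial D$ diffeomorphically onto a smooth Jordan curve of positive curvature, then it maps $D$ diffeomorphically onto the closed region bounded by that curve.*

(2) *If the $a_1$-harmonic and $a_2$-harmonic extensions of every smooth boundary function have the same energy, then $a_2=F_*a_1$ for a quasiconformal homeomorphism $F\in W^{1,2}$ of $D$ which fixes $\partial D$ pointwise.*

Part (1) is the extension of the Radó–Kneser–Choquet theorem in [1] and [6]. The Jacobian does not vanish on $\partial D$ for the following reason. A nontrivial linear combination of the two functions, restricted to $\partial D$, is critical only at its maximum and minimum, and there Hopf's boundary lemma applies. Part (2) is [5; Theorem 1]; for smooth conductivities it goes back to [19] and [25].

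For a simple network we define on $N$

$$Z=\nabla_\omega u,\qquad P=D_xZ,\qquad W=D_\omega Z .$$

The matrix $W$ is symmetric. Homogeneity gives $Z\cdot\omega=u$, $P^T\omega=\nabla u$ and $W\omega=0$. By (2.3),

$$Z(y,\omega)=y,\qquad W(y,\omega)=0\qquad\text{for }y\in\partial\Omega .\tag{3.1}$$

Furthermore, for $\sigma=\beta_v(\nabla u,x)$ we have

$$\partial\sigma/\partial\omega^k=A\nabla Z^k,\qquad\operatorname{div}(A\nabla Z^k)=0.\tag{3.2}$$

**Lemma 3.2.** *$Z(\cdot,\omega)$ is a diffeomorphism of $\Omega_\omega$ which maps $\Sigma(\omega,t)$ onto $D(\omega,t)$, and $\det P>0$.*

Proof. Since $Z\cdot\omega=u$, the leaf is mapped into the plane of $D(\omega,t)$. By (3.1), (3.2) and Theorem 3.1 (1), it is mapped diffeomorphically onto $D(\omega,t)$. Thus $Z(\cdot,\omega)$ is bijective. A vector in the kernel of $P$ is orthogonal to $P^T\omega=\nabla u$, hence tangent to the leaf, hence zero. The orientation is preserved because the boundary is fixed. ∎

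We denote the inverse map by $X(\cdot,\omega)$; it is smooth on $N$. We set

$$a(\cdot,\omega)=Z(\cdot,\omega)_*A(\cdot,\omega),$$

that is, $a=PAP^T/\det P$ at $x=X(z,\omega)$. Then $a\omega=0$, and $a$ is positive definite on $\omega^\perp$. By a change of variables and the coarea formula, $Z$ carries $\mathcal E_t$ to the energy of the conductivity $a$ on the flat disc $D(\omega,t)$.

In the next three lemmas $\Gamma_1$ and $\Gamma_2$ are simple and $M_1=M_2$.

**Lemma 3.3.** $a_1=a_2$.

Proof. By Proposition 2.4 and Theorem 3.1 (2), $a_2=F_*a_1$ on $D(\omega,t)$, where $F$ fixes the boundary. By (3.2) the coordinate functions $z^k$ are both $a_1$-harmonic and $a_2$-harmonic. Hence $z^k\circ F$ and $z^k$ are $a_1$-harmonic with the same boundary values. It follows that $F$ is the identity. ∎

We write $a$ for the common value and set

$$Q(z,\omega)=W_1(X_1(z,\omega),\omega)-W_2(X_2(z,\omega),\omega).$$

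We regard $a$ and $Q$ as symmetric operators on the plane $\omega^\perp$. The proof of the following lemma uses the fact that the Poincaré–Cartan form of a variational problem is closed (cf. [7]).

**Lemma 3.4.** $\operatorname{tr}(a^{-1}Q)=0$.

Proof. For either network consider the 2-form

$$\theta=\sigma^1dx^2\wedge dx^3+\sigma^2dx^3\wedge dx^1+\sigma^3dx^1\wedge dx^2$$

on $N$. We express it in the coordinates $(z,\omega)$, where $z=Z(x,\omega)$. Put $\eta=P\,dx=dz-W\,d\omega$. From $\operatorname{div}\sigma=0$, (3.2) and the definition of $a$ we obtain

$$d\theta=\sum_k d\omega^k\wedge\big(a_{k1}\,\eta^2\wedge\eta^3+a_{k2}\,\eta^3\wedge\eta^1+a_{k3}\,\eta^1\wedge\eta^2\big).$$

At a given point rotate the axes so that $\omega=(0,0,1)$. The third rows and columns of $a$ and $W$ vanish there, so

$$d\theta=\sum_{k=1}^2d\omega^k\wedge(a_{k1}\eta^2-a_{k2}\eta^1)\wedge dz^3 .$$

We subtract these expressions for the two networks at the same point $(z,\omega)$. By Lemma 3.3 only the terms containing $W$ remain:

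$$d\theta_1-d\theta_2=-(a_{11}Q_{22}-2a_{12}Q_{12}+a_{22}Q_{11})\,d\omega^1\wedge d\omega^2\wedge dz^3 .$$

Thus, on the whole of $N$,

$$d(\theta_1-\theta_2)=-q\,\mu\wedge d(z\cdot\omega),\qquad q=\det a\cdot\operatorname{tr}(a^{-1}Q),$$

where $\mu$ is the area form of $S^2$. Applying $d$ we get $dq\wedge\mu\wedge d(z\cdot\omega)=0$. This means that $q(\cdot,\omega)$ is constant on each disc $D(\omega,t)$. By (3.1) it vanishes on the boundary of the disc. Hence $q=0$. ∎

**Lemma 3.5.** *For each $x\in\Omega$ the point $Y(\omega)=X_2(Z_1(x,\omega),\omega)$ is independent of $\omega$.*

Proof. The map $Y$ is smooth on the whole sphere, since $x$ is never a pole. We evaluate $a$ and $Q$ at $(Z_1(x,\omega),\omega)$. Then $a$ is a Riemannian metric on $S^2$, and $Q$ is a symmetric 2-tensor whose trace with respect to this metric vanishes by Lemma 3.4. Differentiating $Z_2(Y(\omega),\omega)=Z_1(x,\omega)$, we obtain

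$$R\,dY=Q\,d\omega,\tag{3.3}$$

where $R(\omega)=P_2(Y(\omega),\omega)$ is invertible.

Let $\zeta=s_1+is_2$ be a local isothermal coordinate for $a$. The components of $Q$ are

$$Q_{jk}=Q\,\partial_j\omega\cdot\partial_k\omega=\partial_jY\cdot R^T\partial_k\omega,$$

and $Q_{22}=-Q_{11}$. The second derivatives of $Y$ cancel in

$$\partial_1Q_{2k}-\partial_2Q_{1k}=\partial_2Y\cdot\partial_1(R^T\partial_k\omega)-\partial_1Y\cdot\partial_2(R^T\partial_k\omega).$$

By (3.3) the right hand side is locally bounded by a constant times $|Q|$. For $f=Q_{11}-iQ_{12}$ we have

$$2\,\partial f/\partial\bar\zeta=-(\partial_1Q_{22}-\partial_2Q_{12})-i(\partial_1Q_{21}-\partial_2Q_{11}),$$

so that $|\partial f/\partial\bar\zeta|\le C|f|$ locally.

By the similarity principle [27], $f$ is locally the product of a holomorphic function and a continuous function without zeros. Hence the quadratic differential $f\,d\zeta^2$, which is globally defined, either vanishes identically or has only isolated zeros of positive order. In the second case the sum of the orders would be the degree of the square of the canonical bundle of $S^2$, which is $-4$. This is impossible. Thus $Q=0$, and $dY=0$ by (3.3). ∎

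Now we can prove the first rigidity theorem.

**Theorem 3.6.** *Let $n=3$. Two simple elliptic networks on $\Omega$ have the same max-flow values if and only if they are equivalent.*

Proof. The "if" part was noted in §2. Assume $M_1=M_2$. The diffeomorphisms $X_2(Z_1(\cdot,\omega),\omega)$ of $\Omega_\omega$ fix the boundary, and they agree on $\Omega$ by Lemma 3.5. Since the sets $\Omega_\omega$ form an open cover of $\bar\Omega$, they define a diffeomorphism $\Phi$ of $\bar\Omega$ with $Z_2(\Phi(x),\omega)=Z_1(x,\omega)$. Taking the inner product with $\omega$ gives the first identity in (2.5), and Lemma 3.3 gives the second. Proposition 2.6 completes the proof. ∎

REMARK 3.7. The theorem fails for $n=2$. We recall a construction of the type used in [4] and [8]. Let $J$ be the rotation by a right angle and $\omega=(\cos\vartheta,\sin\vartheta)$. Take $k\in C_0^\infty(\Omega\times S^1)$ and set

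$$\sigma(x,\vartheta)=\omega+\varepsilon J\nabla_xk(x,\vartheta).$$

For small $\varepsilon$ the curves $\vartheta\mapsto\sigma(x,\vartheta)$ bound the sets $\Gamma_\varepsilon(x)$ of an elliptic network. With $u=x\cdot\omega+\varepsilon\,\partial_\vartheta k$ we have $\partial_\vartheta\sigma=J\nabla u$, and hence $\beta_v(\nabla u,x)=\sigma$. Thus $\Gamma_\varepsilon$ is simple, and its max-flow values on arcs do not depend on $\varepsilon$. These determine all the values, by McShane's extension theorem applied to stream functions. However, a network equivalent to $\Gamma_0$ consists of ellipses, and $k$ can be chosen so that $\Gamma_\varepsilon$ does not.

## 4. Conditions for simplicity

In this section we give examples of simple networks, and we show for $n=3$ that simplicity is visible in the max-flow values. A stationary hypersurface is *strictly stable* if the second variation of its capacity has a positive first Dirichlet eigenvalue. Let $d(x)$ be the distance from $x\in\bar\Omega$ to $\partial\Omega$. We say that $\partial\Omega$ is *mean convex* for $\Gamma$ if

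$$\operatorname{div}\beta_v(-\nabla d,x)>0>\operatorname{div}\beta_v(\nabla d,x)\qquad\text{on }\partial\Omega .\tag{4.1}$$

**Lemma 4.1.** *Suppose that each $E(\omega,t)$ has a cut bounded by a smooth, connected, stationary and strictly stable hypersurface $\Sigma(\omega,t)$, which meets $\partial\Omega$ transversally and exactly along $C(\omega,t)$. Suppose that $\Sigma(\omega,t)$ depends smoothly on $(\omega,t)$ and shrinks to the corresponding pole, uniformly in $\omega$, as $t$ tends to an end of $I(\omega)$. If $n\ge4$, assume also (2.4). Then $\Gamma$ is simple.*

Proof. The normal velocity of $\Sigma(\omega,t)$ with respect to $t$ solves the Jacobi equation and is positive on the boundary. By strict stability it is positive everywhere. Thus the cuts decrease strictly from $\Omega$ to the empty set, and every $x\in\Omega_\omega$ lies on $\Sigma(\omega,t)$ for exactly one $t=u(x,\omega)$. By the inverse function theorem $u$ is smooth on $N$ and $\nabla u\ne0$. Stationarity gives the equation in (2.2). Finally $u$ extends continuously to the poles, because the leaves stay away from the poles for $(\omega,t)$ in compact sets and shrink to them at the ends. ∎

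**Proposition 4.2.** *Let $\Gamma_0$ be an elliptic network independent of $x$. If $\beta$ is sufficiently close to $\beta_0$ in $C^5(S^{n-1}\times\bar\Omega)$, then $\Gamma$ is simple and $\partial\Omega$ is mean convex for $\Gamma$.*

Proof. Condition (4.1) holds for $\Gamma_0$ and is open. Let $\varepsilon$ be the distance from $\beta$ to $\beta_0$, and extend $\beta$ slightly beyond $\bar\Omega$. We seek $\Sigma(\omega,t)$ as a graph $z+f(z)\omega$ over $D(\omega,t)$, with $f=0$ on $C(\omega,t)$. The Euler equation has the form

$$\sum a^{jk}(z,f,\nabla f)\,\partial_j\partial_kf=c(z,f,\nabla f),$$

where $c=O(\varepsilon)$ in $C^3$ for bounded $\nabla f$.

Let $r$ be the diameter of $D(\omega,t)$, let $z_0$ be its center of mass, and write $f(z)=r^2\tilde f((z-z_0)/r)$. Since $\partial\Omega$ has positive curvature, the rescaled sections form a precompact family of smooth uniformly convex domains. The Schauder estimates and the contraction principle therefore apply uniformly in $(\omega,t)$. They give a locally unique solution with $\|\tilde f\|_{C^{2,\alpha}}\le C\varepsilon$, which depends smoothly on $(\omega,t)$.

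We have $|f(z)|\le C\varepsilon r\operatorname{dist}(z,C(\omega,t))$. On the other hand $d$ is concave and $d(z_0)\ge c_0r^2$, so $d(z)\ge c_0r\operatorname{dist}(z,C(\omega,t))$. For small $\varepsilon$ the graph thus lies in $\bar\Omega$ and meets $\partial\Omega$ only along $C(\omega,t)$, transversally. The lower order coefficients of the linearized equation are $O(\varepsilon)$, so the graph is strictly stable. Now Lemma 4.1 applies. ∎

For the rest of this section let $n=3$. A *local minimizer* in an open set $U$ is a set whose capacity cannot be lowered by changes compactly supported in $U$. We use the following interior regularity and compactness theorem of Schoen, Simon and Almgren [22]; see also [11].

(4.2) The boundary in $U\subset R^3$ of a local minimizer is a smooth surface, whose curvature at $x$ is at most $C/\operatorname{dist}(x,\partial U)$. For a constant network, $C$ is independent of $U$. A sequence of local minimizers, for networks converging smoothly to an elliptic one, has a subsequence converging to a local minimizer. The boundaries converge smoothly and with multiplicity one on compact subsets of $U$.

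We also need regularity at the boundary. The next two lemmas follow ideas of Hardt [14] and of Krylov's boundary estimate [13; Theorem 9.31].

**Lemma 4.3.** *Let $S$ be a local minimizer in $\{x_3>0\}$ for a constant network. Suppose that $\{x_2>Kx_3\}\subset S\subset\{x_2\ge-Kx_3\}$ in this half-space. Then $S=\{x_2>kx_3\}$ there for some $k$.*

Proof. First suppose that $\partial S$ lies in $\{x_2\le kx_3\}$ and touches the open half-plane $\Pi=\{x_2=kx_3,\ x_3>0\}$. We claim that $\partial S=\Pi$. By the strong maximum principle $\Pi$ is a component of $\partial S$. Hence $S$ is the union of $U=\{x_2>kx_3,\ x_3>0\}$ and a set $T$ in the convex wedge $V=\{-Kx_3\le x_2\le kx_3\}$, and the capacities of $U$ and $T$ add up to that of $S$.

The set $T$ is a local minimizer in $R^3$. Indeed, a competitor $T'$ may be replaced by $T'\cap V$ at no cost, because half-spaces are saturated by constant flows. Then $U\cup T'$ is a competitor for $S$, once the change is cut off in an $\varepsilon$-tube around the edge of $V$ at a cost $O(\varepsilon)$. By the curvature bound in (4.2), $\partial T$ is a union of planes. Since $V$ contains no plane, $T$ is empty. This proves the claim.

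Now let $k_+$ and $k_-$ be the supremum and the infimum of $x_2/x_3$ on $\partial S$, and put $q_\pm=(0,k_\pm,1)$. We show that $\operatorname{dist}(q_+,\rho^{-1}\partial S)\to0$ as $\rho\to\infty$. Otherwise $\rho^{-1}\partial S$ avoids a fixed ball around $q_+$ for arbitrarily large $\rho$.

In the half-plane $\{(x_1,x_3);\ x_3>0\}$ take a smooth bounded domain which contains $(0,1)$ and whose boundary contains a segment of $\{x_3=0\}$ around the origin. Remove a small disc centered at $(0,1)$. For small $\delta>0$ the implicit function theorem gives a stationary graph $x_2=f$ over the remaining domain, with $f=k_+x_3$ on the outer boundary and $f=k_+x_3-\delta$ on the circle. Comparison with the translates of this graph in the $x_2$-direction shows that $x_2\le f$ on the part of $\rho^{-1}\partial S$ over this domain. By Hopf's lemma $f\le(k_+-\varepsilon)x_3$ near the origin for some $\varepsilon>0$. Letting $\rho\to\infty$, we contradict the definition of $k_+$.

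The same argument applies to $q_-$. Thus a subsequential limit of $\rho^{-1}\partial S$ lies in $\{x_2\le k_+x_3\}$ and contains both $q_+$ and $q_-$. By the claim, $k_+=k_-$. ∎

**Lemma 4.4.** *Assume (4.1). Then each $E(\omega,t)$ has a min-cut. The boundary $\Sigma$ of any such min-cut is a smooth connected surface, which meets $\partial\Omega$ transversally and exactly along $C(\omega,t)$. For $(\omega,t)$ in a compact set these surfaces form a compact family in the smooth topology. As $t$ tends to an end of $I(\omega)$ they shrink to the corresponding pole, uniformly in $\omega$.*

Proof. Extend $\Gamma$ to a neighborhood of $\bar\Omega$. Let $S$ minimize the capacity among the sets which agree with $\{x\cdot\omega>t\}$ outside $\Omega$.

Let $K$ be large, independently of $(\omega,t)$. By (4.1) the field $\sigma=\beta_v(\omega-K\nabla d,x)$ has positive divergence in a collar of $\partial\Omega$ which contains $R=\{x\in\Omega;\ x\cdot\omega-Kd>t\}$. Extend $R$ by the half-space outside $\Omega$. The inequality

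$$\psi(S\cup R)+\psi(S\cap R)\le\psi(S)+\psi(R)$$

and minimality give $\psi(S\cap R)\le\psi(R)$. Since $\sigma$ saturates the boundary of $R$,

$$0\le\psi(R)-\psi(S\cap R)\le-\int_{R-S}\operatorname{div}\sigma\,dx .$$

Hence $R\subset S$. In the same way $S\cap\Omega\subset\{x\cdot\omega+Kd>t\}$. It follows that $S\cap\Omega$ is a cut for $E(\omega,t)$, so the minimizers are exactly the min-cuts. Moreover

$$|x\cdot\omega-t|\le K\,d(x)\qquad\text{on }\Sigma .\tag{4.3}$$

Near a point of $C(\omega,t)$ use coordinates with $x_2=x\cdot\omega-t$ and $x_3=d$. We claim that, for small $x_3>0$, the $x_2$-component of the inner unit normal of $S$ is at least $\frac12(1+K^2)^{-1/2}$, locally uniformly in $(\omega,t)$. Otherwise take offending points with $x_3\to0$ and dilate by $1/x_3$ about $(x_1,0,0)$. By (4.2), (4.3) and Lemma 4.3, a subsequence of the dilated surfaces converges smoothly to a half-plane $x_2=kx_3$ with $|k|\le K$. This is a contradiction.

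Thus near the boundary $S=\{x_2>f(x_1,x_3)\}$, where $f$ is uniformly Lipschitz, vanishes for $x_3=0$ and solves a uniformly elliptic quasilinear equation. By [13; Theorem 9.31] and interior estimates, $f$ is bounded in $C^{1,\alpha}$ up to the boundary. The Schauder estimates then bound all its derivatives. Together with (4.2) this gives smoothness, transversality and compactness. Limits are min-cuts, because $M_\Gamma(E)$ is continuous with respect to $\chi_E\in L^1(\partial\Omega)$.

If $\Sigma$ had closed components, we could lower the capacity by filling in or deleting the region bounded by an innermost one. So $\Sigma$ is connected.

At the ends of $I(\omega)$ the value $M_\Gamma(E(\omega,t))$ tends to $0$ uniformly in $\omega$, and so does the area of $\Sigma$. The curvature bound in (4.2) forces $\max_\Sigma d\to0$. By (4.3), $\Sigma$ shrinks to the pole. ∎

For Riemannian area it was observed in [2] that differentiability of the least area detects gaps in a foliation. We use the second derivative to obtain strict stability as well.

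**Proposition 4.5.** *Let $n=3$ and assume (4.1). Then $\Gamma$ is simple if and only if, for each $\omega$, the function $m(t)=M_\Gamma(E(\omega,t))$ is of class $C^2$ on $I(\omega)$.*

Proof. If $\Gamma$ is simple, then $m(t)=\int_{E(\omega,t)}\sigma(\cdot,\omega)\cdot\nu$ is smooth.

Conversely, assume $m\in C^2$ and let $\Sigma$ bound a min-cut $S$ for $E(\omega,t)$. Choose coordinates $(y,s)\in\Sigma\times(-\delta,\delta)$ near $\Sigma$ in which $\partial\Omega$ is $\partial\Sigma\times(-\delta,\delta)$ and $s=x\cdot\omega-t$ on $\partial\Omega$. Let $\mathcal L(f)$ be the capacity of the cut bounded by the graph $s=f$. If $w=1$ on $\partial\Sigma$, then $\mathcal L(\tau w)\ge m(t+\tau)$, with equality at $\tau=0$. Hence

$$\mathcal L'(0)w=m'(t),\qquad\mathcal L''(0)(w,w)\ge m''(t).\tag{4.4}$$

The form $\mathcal L''(0)$ is nonnegative on functions vanishing on $\partial\Sigma$. Suppose that its first eigenvalue is zero, with eigenfunction $\varphi>0$. Then $\mathcal L''(0)(\varphi,1)$ is the integral of the conormal derivative of $\varphi$ over $\partial\Sigma$, which is not zero by Hopf's lemma. Taking $w=1+c\varphi$ with $c\in R$ arbitrary, we contradict (4.4). Thus $\Sigma$ is strictly stable.

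Next we prove uniqueness. Along $C(\omega,t)$ the inner normal of $S$ has the direction $\omega'+\kappa\nu$, where $\omega'$ is the part of $\omega$ tangent to $\partial\Omega$. By (4.4) and the first variation formula,

$$m'(t)=-\int_{C(\omega,t)}\beta_v(\omega'+\kappa\nu,y)\cdot\nu\,\frac{dH_1}{|\omega'|}.$$

The integrand is strictly increasing in $\kappa$ by ellipticity. If there were two min-cuts, their intersection and their union would be distinct nested min-cuts. By the strong maximum principle and Hopf's lemma, their functions $\kappa$ would be strictly ordered. This would give two different values of $m'(t)$.

By uniqueness and Lemma 4.4 the min-cut depends continuously on $(\omega,t)$ in the smooth topology. By strict stability and the implicit function theorem it depends smoothly. Lemma 4.1 shows that $\Gamma$ is simple. ∎

Combining Proposition 4.5 with Theorem 3.6, we obtain

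**Theorem 4.6.** *Let $n=3$. Let $\Gamma_1,\Gamma_2$ be elliptic networks with the same max-flow values $M$, and let $\partial\Omega$ be mean convex for $\Gamma_2$. Assume one of the following conditions:*

(a) *$\Gamma_1$ is simple.*

(b) *$\partial\Omega$ is mean convex for $\Gamma_1$, and $M(E(\omega,t))$ is of class $C^2$ in $t\in I(\omega)$ for each $\omega$.*

*Then $\Gamma_1$ and $\Gamma_2$ are equivalent.*

REMARK 4.7. Mean convexity alone is not sufficient. Let $\Omega$ be the unit ball in $R^3$. Let $\Gamma(x)$ be the ball with center $0$ and radius $c(x)$, where $c=1$ near $\partial\Omega$ and $c=L$ for $|x|\le1/2$. We allow cuts to run along $\partial\Omega$, so that minimizers exist. Their capacity is at most $4\pi$. By the monotonicity formula, a minimizer whose boundary meets $\{|x|=3/8\}$ has capacity at least $L\pi/64$. For large $L$, therefore, no minimizer has boundary points in $\{|x|\le3/8\}$.

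The same holds for every network which agrees with $\Gamma$ on $\{|x|\ge1/4\}$. All these networks have the same max-flow values, but those which do not consist of ellipsoids are not equivalent to $\Gamma$.

## 5. The second rigidity theorem

In this section $n\ge4$. Theorem 3.1 (1) is no longer available, and we replace the argument on the sphere by an algebraic one. In place of Theorem 3.1 (2) we use the following case of the main theorem of the preprint [21].

**Theorem 5.1.** *Let two smooth Riemannian metrics be given on a compact connected manifold of dimension at least three with nonempty smooth boundary. Suppose that the two harmonic extensions of every smooth boundary function have the same Dirichlet integral. Then the metrics are isometric by a diffeomorphism which fixes the boundary pointwise.*

We also use two standard consequences of Runge approximation and Hopf's lemma on such a manifold (cf. [17]):

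(5.1) Finitely many harmonic functions, smooth up to the boundary, embed the manifold in a Euclidean space.

(5.2) At an interior point, every 2-jet which satisfies the Laplace equation is the 2-jet of such a harmonic function.

Let $\Gamma_1,\Gamma_2$ be simple and $M_1=M_2$. Fix $\omega$ and $h=(h^1,\dots,h^k)$ as in Lemma 2.2, and let $u_i^\lambda$ be the resulting perturbations of $u_i(\cdot,\omega)$. The leaves $\{u_1^\lambda=t\}$ and $\{u_2^\lambda=t\}$ have the same boundary. By (2.4) and isotopy extension they are diffeomorphic by a map fixing it.

Since the leaves have dimension at least three, their energies are Dirichlet integrals of Riemannian metrics. Proposition 2.4 and Theorem 5.1 give an isometry between them for each $t$. Together these isometries form a bijection $F^\lambda$ of $\Omega_\omega$ which fixes the boundary.

For a smooth function $f$ on $\partial\Omega$, let $f_i^\lambda$ be its harmonic extension along the leaves of $u_i^\lambda$. It is smooth in $(x,\lambda)$, and

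$$u_2^\lambda\circ F^\lambda=u_1^\lambda,\qquad f_2^\lambda\circ F^\lambda=f_1^\lambda .\tag{5.3}$$

**Lemma 5.2.** *$F^\lambda$ is determined by (5.3). It is a diffeomorphism of $\Omega_\omega$, smooth in $(x,\lambda)$, and $F^\lambda_*A_1^\lambda=A_2^\lambda$.*

Proof. By (5.1), near any given leaf and parameter the functions $\lambda$, $u_2^\lambda$ and finitely many $f_2^\lambda$ embed the space of the variables $(x,\lambda)$ in a Euclidean space. By (5.3) the composition of this embedding with $(x,\lambda)\mapsto(F^\lambda(x),\lambda)$ is a given smooth map. Hence $F^\lambda$ is unique and smooth. By symmetry its inverse is smooth. The last assertion follows from the coarea formula, because $F^\lambda$ preserves the levels and is an isometry on each leaf. ∎

The problem of showing that such a diffeomorphism does not depend on the solution at which one linearizes is familiar from quasilinear conductivity equations; see Sun and Uhlmann [24].

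**Lemma 5.3.** *$\partial F^\lambda/\partial\lambda^j=0$ on $\Omega$ at $\lambda=0$.*

Proof. Fix $x_0\in\Omega$. Pulling back $\Gamma_2$ by $F^0$, we may assume that $F^0$ is the identity, $u_1^0=u_2^0=u$ and $A_1^0=A_2^0=A$.

The function $\partial u_i^\lambda/\partial\lambda^j$ is the harmonic extension of $h^j$. By (5.3) its value $w^j$ at $\lambda=0$ does not depend on $i$. Adding functions to $h$ does not change $F^\lambda$ for the original parameters, since leaves are determined by their boundary data. By (5.2) we may therefore assume that the combinations of the $w^j$ realize all harmonic 2-jets on the leaf at $x_0$.

Let $Y_j=\partial F^\lambda/\partial\lambda^j$ at $\lambda=0$. Differentiating the first identity in (5.3), we get $Y_j\cdot\nabla u=0$. Differentiating the second with $f=h^j$, we get

$$Y_l\cdot\nabla w^j=\frac{\partial^2(u_1^\lambda-u_2^\lambda)}{\partial\lambda^l\,\partial\lambda^j}\Big|_{\lambda=0}=Y_j\cdot\nabla w^l .\tag{5.4}$$

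After renumbering, $z=(w^1,\dots,w^{n-1})$ and $u$ are coordinates near $x_0$. We express both networks in these coordinates. Then $A$ reduces to a positive definite block of order $n-1$, and $Y_j$ has no $u$-component.

By (5.4) the matrix $Q^{rs}=Y_r\cdot\nabla z^s$, where $r,s\le n-1$, is symmetric. Furthermore, for $c\in R^k$ the field $Y=\sum c^jY_j$ and the function $w=\sum c^jw^j$ satisfy

$$Y=Q\,\nabla_zw .$$

Let $B$ be a symmetric matrix of order $n-1$ with $\operatorname{tr}(A(x_0)B)=0$. Choose $c$ such that $\nabla_zw=0$ and $D_z^2w=B$ at $x_0$. Then $Y=0$ and $D_zY=QB$ at $x_0$. We differentiate the identity

$$(A_2^\lambda\circ F^\lambda)\det DF^\lambda=DF^\lambda\,A_1^\lambda\,(DF^\lambda)^T$$

in the direction $c$ at $(x_0,0)$. At $x_0$ we have $\nabla w=\kappa\nabla u$ for some $\kappa$. Since $\beta_{vv}$ is homogeneous of degree $-1$, the derivatives of $A_1^\lambda$ and $A_2^\lambda$ both equal $-\kappa A$, and they cancel. What remains is

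$$\operatorname{tr}(QB)\,A=QBA+ABQ .$$

By a linear change of $z$ we may assume that $A(x_0)$ is a multiple of the identity. Taking traces gives $(n-3)\operatorname{tr}(QB)=0$. Since $n\ge4$, it follows that $QB+BQ=0$ for every symmetric $B$ of trace zero. Diagonalizing $Q$ and taking diagonal $B$, we find $Q(x_0)=0$. Hence all $Y_j$ vanish at $x_0$. ∎

Now we obtain the second rigidity theorem, whose proof rests on Theorem 5.1.

**Theorem 5.4.** *Let $n\ge4$. Two simple elliptic networks on $\Omega$ have the same max-flow values if and only if they are equivalent.*

Proof. Assume $M_1=M_2$, and denote by $F_\omega$ the map $F^0$ belonging to the axis $\omega$. Fix $x\in\Omega$ and $\omega$, and put $t=u_1(x,\omega)$. Take $h^j(y)=\chi(y\cdot\omega)\,y^j$ for $j=1,\dots,n$, where $\chi\in C_0^\infty(I(\omega))$ equals $1$ near $t$.

For small $\lambda$ and levels near $t$, the functions $u_i^\lambda$ and $u_i(\cdot,\omega+\lambda)$ have the same superlevel sets on $\partial\Omega$. They therefore have the same leaves, and they coincide near $\Sigma_i(\omega,t)$. Multiplying a potential by a positive constant does not change its harmonic functions. Hence Lemma 5.2 gives

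$$F_{(\omega+\lambda)/|\omega+\lambda|}(x)=F^\lambda(x).$$

By Lemma 5.3 the map $\omega\mapsto F_\omega(x)$ has derivative zero everywhere, so it is constant. As in the proof of Theorem 3.6, the maps $F_\omega$ define a single diffeomorphism $\Phi$ of $\bar\Omega$ which fixes the boundary. It satisfies (2.5) by (5.3) and Lemma 5.2, and Proposition 2.6 shows that $\Gamma_1$ and $\Gamma_2$ are equivalent. The converse was noted in §2. ∎

## References

[1] G. Alessandrini and V. Nesi: *Univalent σ-harmonic mappings,* Arch. Ration. Mech. Anal. **158** (2001), 155–171.

[2] S. Alexakis, T. Balehowsky and A. Nachman: *Determining a Riemannian metric from minimal areas,* Adv. Math. **366** (2020), 107025; arXiv:1711.09379.

[3] S. Alvarez, T. Lefeuvre, B. Lowe and G.A. Smith: *Foliated Plateau problems, surface Radon transforms, and boundary area rigidity in dimension three,* arXiv:2609.29470.

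[4] M. Arcostanzo: *Des métriques finslériennes sur le disque à partir d'une fonction distance entre les points du bord,* Comment. Math. Helv. **69** (1994), 229–248.

[5] K. Astala, L. Päivärinta and M. Lassas: *Calderón's inverse problem for anisotropic conductivity in the plane,* Comm. Partial Differential Equations **30** (2005), 207–224.

[6] P. Bauman, A. Marini and V. Nesi: *Univalent solutions of an elliptic system of partial differential equations arising in homogenization,* Indiana Univ. Math. J. **50** (2001), 747–757.

[7] R. Bryant, P. Griffiths and D. Grossman: Exterior differential systems and Euler-Lagrange partial differential equations, Univ. of Chicago Press, Chicago, 2003.

[8] D. Burago and S. Ivanov: *Boundary distance, lens maps and entropy of geodesic flows of Finsler metrics,* Geom. Topol. **20** (2016), 469–490.

[9] L. Busch, T. Liimatainen, M. Salo and L. Tzou: *Generalized boundary rigidity and minimal surface transform,* arXiv:2510.23366.

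[10] C. Cârstea, M. Lassas, T. Liimatainen and L. Tzou: *Recovering a Riemannian manifold from minimal surface areas,* arXiv:2610.13405.

[11] G. De Philippis and F. Maggi: *Regularity of free boundaries in anisotropic capillarity problems and the validity of Young's law,* Arch. Ration. Mech. Anal. **216** (2015), 473–568.

[12] J.A. Gálvez and P. Mira: *Uniqueness of immersed spheres in three-manifolds,* J. Differential Geom. **116** (2020), 459–480.

[13] D. Gilbarg and N.S. Trudinger: Elliptic partial differential equations of second order, 2nd ed., Springer-Verlag, Berlin, 2001.

[14] R. Hardt: *On boundary regularity for integral currents or flat chains modulo two minimizing the integral of an elliptic integrand,* Comm. Partial Differential Equations **2** (1977), 1163–1232.

[15] H. Hopf: Differential geometry in the large, Lecture Notes in Math. 1000, Springer-Verlag, Berlin, 1983.

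[16] M. Iri: *Theory of flows in continua as approximation to flows in networks,* Survey of Math. Programming, 263–278, North-Holland, Amsterdam, 1979.

[17] M. Lassas, T. Liimatainen and M. Salo: *The Poisson embedding approach to the Calderón problem,* Math. Ann. **377** (2020), 19–67.

[18] R. Michel: *Sur la rigidité imposée par la longueur des géodésiques,* Invent. Math. **65** (1981), 71–83.

[19] A. Nachman: *Global uniqueness for a two-dimensional inverse boundary value problem,* Ann. of Math. **143** (1996), 71–96.

[20] R. Nozawa: *Max-flow min-cut theorem in an anisotropic network,* Osaka J. Math. **27** (1990), 805–842.

[21] OpenAI: *Smooth anisotropic uniqueness in the Calderón problem from one boundary patch,* preprint, 2026, github.com/openai/math.

[22] R. Schoen, L. Simon and F.J. Almgren: *Regularity and singularity estimates on hypersurfaces minimizing parametric elliptic variational integrals,* Acta Math. **139** (1977), 217–265.

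[23] G. Strang: *Maximal flow through a domain,* Math. Programming **26** (1983), 123–143.

[24] Z. Sun and G. Uhlmann: *Inverse problems in quasilinear anisotropic media,* Amer. J. Math. **119** (1997), 771–797.

[25] J. Sylvester: *An anisotropic inverse boundary value problem,* Comm. Pure Appl. Math. **43** (1990), 201–232.

[26] A. Taguchi and M. Iri: *Continuum approximation to dense networks and its application to the analysis of urban road networks,* Math. Programming Study **20** (1982), 178–217.

[27] I.N. Vekua: Generalized analytic functions, Pergamon Press, Oxford, 1962.
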